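# When Is Forgetting Cheap? Tight Complexity Trade-offs in Machine Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

Certified machine unlearning is worthwhile only when it costs less than retraining. Van Waerebeke et al. (2025) measure the saving by the *unlearning complexity ratio*, for strongly convex losses and first-order methods without access to the forget data. Their thresholds for efficient and inefficient unlearning differ by a factor of the dimension $d$, and they have no lower bound inside the efficient regime. We close both gaps. For every dimension, forget fraction, smoothness level and number of gradients, and every budget with $\epsilon\le d$ and $\delta\le1/2$, we determine the minimax excess risk up to universal constants. This gives both boundaries of the phase diagram and the ratio in each regime. In high dimension, the same lower bound holds for methods of any order, and also on finite datasets for horizons up to a constant fraction of an epoch.

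## 1 Introduction

| Regime | Target excess risk $e/e_0$ | Ratio $T^U_e/T^S_e$ |
|---|---|---|
| Inefficient (IR) | below $\Delta^2$ | $\Theta(1)$ |
| Efficient (ER) | from $\Delta^2$ to $\min\{\Delta,\frac\beta\mu\Delta^2\}$ | $\Theta(\Delta^2e_0/e)$ |
| Trivial (TR) | above $\min\{\Delta,\frac\beta\mu\Delta^2\}$ | $0$ |

*Table 1: The phase diagram when the noise radius $\Delta$ of Eq. (2) is at most $1$. The condition number $\beta/\mu$ may be infinite. Boundaries hold up to universal constants.*

A request to erase training data can always be honored by training again without it. Machine unlearning tries to do better by starting from the existing model. That model is accurate, but it depends on the erased data, and hiding this dependence destroys part of the accuracy. The question is how much of the head start survives.

Van Waerebeke et al. (2025) made this a minimax problem. Let $T^U_e$ and $T^S_e$ be the numbers of stochastic gradients that the best unlearning and retraining methods need to reach excess risk $e$. Let $e_0$ be the initial excess risk, $r_f\le1/2$ the forget fraction, and $\kappa_{\epsilon,\delta}=\sqrt{2\ln(1.25/\delta)}/\epsilon$. For $e<e_0$, their main bounds are

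$$
\frac{T^U_e}{T^S_e}\lesssim r_f^2(1+d\kappa_{\epsilon,\delta}^2)\frac{e_0}{e},
\qquad
\frac{T^U_e}{T^S_e}\gtrsim1\ \text{ if }\ e\lesssim r_f^2(1+\kappa_{\epsilon,\delta}^2)e_0, \tag{1}
$$

the second for $10^{-8}\le\delta\le\epsilon$. They leave the factor $d$ between these bounds open. They also ask for lower bounds beyond first-order methods, and beyond their distributional assumption, which excludes finite datasets.

**Contributions.**

- We determine the minimax risk of first-order unlearning up to universal constants (Theorem 1). For usual budgets, the inefficient regime is $d$ times wider than Eq. (1) shows.
- We prove a matching lower bound throughout the efficient regime, and locate the boundary of the trivial regime (Corollary 1). To our knowledge, both are new even for $d=1$.
- We obtain the optimal dependence on smoothness and on the budget, including $\delta=0$ and $\epsilon=0$.
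- We extend the lower bound to methods that see each sampled loss in full, and to finite datasets (Theorem 2). It remains tight in high dimension.

## 2 Related Work

**Complexity of Certified Unlearning.** The $(\epsilon,\delta)$ notion of unlearning goes back to Ginart et al. (2019). Neel et al. (2021) and Allouah et al. (2025) analyze particular first-order methods, and Doikov and Koloskova (2026) second-order ones. The closest work is Van Waerebeke et al. (2025), whose model and algorithm we use. Van Waerebeke et al. (2026) obtain faster rates for smooth losses by using forget gradients. Their comparison with methods that lack these gradients still rests on a dimension-free threshold.

**Statistical Limits.** Huang and Canonne (2023) give tight deletion capacities for unlearning through differential privacy (DP). Regehr et al. (2026) nearly determine the population risk when the unlearner holds the whole dataset and computation is free. Xie et al. (2026) give minimax rates for least squares with access to the forget data and no certificate. These results do not bound the number of retain gradients that a certified method needs. Heinzler et al. (2026) show that noise may be calibrated to the actual retain set. Our lower bound shows that, in the worst case, a method that learns about this set only by sampling gains at most a constant factor in this way.

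**Tools from Privacy and Optimization.** Packing lower bounds and noise with density proportional to $\exp(-\epsilon\|z\|)$ appear in Hardt and Talwar (2010). The scalings $\sqrt{d\ln(1/\delta)}/\epsilon$ and $1/(\epsilon+\delta)$ are known for private query release (Steinke and Ullman, 2016; Geng and Viswanath, 2013). Ghazi et al. (2024) build DP lower bounds from blocks of coordinates. Our coordinate-flipping step is Assouad's method; see Acharya et al. (2021) for private versions, and Agarwal et al. (2012) for coordinate-wise hard instances in stochastic optimization. Alternating between privacy steps and changes of the retain distribution is an idea of Van Waerebeke et al. (2025), who use it in one dimension with total variation.

## 3 Problem Setup

**Notations.** We write $\lesssim,\gtrsim,\asymp$ for comparisons up to universal constants, $[d]=\{1,\dots,d\}$, and $d_{\rm TV}$ for total variation distance. Euler's number is $\mathrm e$, while $e$ is a target risk. Given $L,\mu>0$, let $\mathbb B\subset\mathbb R^d$ be the centered Euclidean ball of radius $L/(2\mu)$, $\Pi$ the projection onto it, and $e_0=L^2/(8\mu)$.

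### 3.1 Losses and Distributions

The training distribution on $\mathbb R^s$ is $\mathcal D=r_f\mathcal D_f+(1-r_f)\mathcal D_r$, with $r_f\in(0,1)$. The expectations of a measurable loss $\ell(\theta,\xi)$ under $\mathcal D,\mathcal D_r,\mathcal D_f$ are $\mathcal L,\mathcal L_r,\mathcal L_f$.

**Assumption 1** (regularity). For every $\xi$, the function $\ell(\cdot,\xi)$ is differentiable and $\mu$-strongly convex on $\mathbb B$. Its gradient there has norm at most $L$ and is $\beta$-Lipschitz, with $\beta\in[\mu,\infty]$.

We call this class $\mathcal F_\beta$. The class of Van Waerebeke et al. (2025) is $\mathcal F_\infty$. Let $\theta^*$ and $\theta_r^*$ minimize $\mathcal L$ and $\mathcal L_r$ over $\mathbb B$, and let $\mathcal L_r^*=\mathcal L_r(\theta^*_r)$. A loss is *admissible* if both minimizers are stationary points, as their analysis presumes. Our upper bounds use admissibility only for the terms involving $\beta$.

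**Assumption 2** (continuous data). $\mathcal D_r$ has no atoms, and $\mathcal D_r$ and $\mathcal D_f$ are mutually singular.

Only lower bounds use this assumption. It asks slightly more of $\mathcal D_r$ than their Assumption 2, which requires events of every probability, and less of the supports. Theorem 2 also covers finite datasets.

### 3.2 Algorithms

A *first-order algorithm* with horizon $T$ receives a starting point and a random seed. At each of $T$ rounds, it chooses a point $x$ as a measurable function of what it has seen, and observes $\nabla\ell(x,\xi_t)$ for a fresh $\xi_t\sim\mathcal D_r$. It then outputs a point of $\mathbb B$, which may be random even if $T=0$. It knows all numerical parameters, but not $\ell$.

A *whole-sample algorithm* observes the entire function $\ell(\cdot,\xi_t)$ instead. It can therefore reuse samples and evaluate derivatives of any order at no charge.

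Retraining algorithms start at $0$, and unlearning algorithms start at $\theta^*$.

### 3.3 Unlearning Guarantees

**Definition 1** (Van Waerebeke et al., 2025). An algorithm $\mathcal U$ achieves $(\epsilon,\delta)$-unlearning if, for all $\ell\in\mathcal F_\beta$, all distributions $\mathcal D_r,\mathcal D_f,\mathcal D_f'$ and all events $A$,

$$
\mathbb P[\mathcal U(\mathcal D_r,\mathcal D_f)\in A]\le \mathrm e^{\epsilon}\,\mathbb P[\mathcal U(\mathcal D_r,\mathcal D'_f)\in A]+\delta .
$$

Throughout, $\epsilon\ge0$, $0\le\delta\le1/2$ and $\epsilon+\delta>0$.

### 3.4 Minimax Risks and Times

For fixed $\mathcal D_r,\mathcal D_f$, let

$$
\mathcal E^U_T=\inf_{\mathcal U}\ \sup_{\ell\in\mathcal F_\beta\text{ admissible}}\mathbb E\big[\mathcal L_r(\mathcal U(\mathcal D_r,\mathcal D_f))-\mathcal L_r^*\big],
\qquad T^U_e=\min\{T:\mathcal E^U_T\le e\}.
$$

The infimum is over first-order $(\epsilon,\delta)$-unlearning algorithms with horizon $T$. Define $\mathcal E_T^S$ and $T^S_e$ likewise for retraining.

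The horizon is thus fixed before the loss. Van Waerebeke et al. (2025) write the supremum over losses outside the minimum over $T$. Their proofs, however, tune both the step size and the hard loss to $T$, so the quantity above is the one they bound.

## 4 Sharp Regimes of Unlearning Complexity

The results are governed by a *noise radius* $\Delta$:

$$
\Lambda=1+\epsilon+\ln\Big(1+\frac\epsilon\delta\Big),\qquad
\kappa^\star=\frac{\sqrt{\min\{d,\Lambda\}}}{\epsilon+\delta},\qquad
\Delta=r_f\sqrt d\,\kappa^\star, \tag{2}
$$

with $\Lambda=\infty$ if $\delta=0$. In the usual range $\epsilon\le1$ and $\mathrm e^{-d}\le\delta\le\epsilon^2/2$, we have $\kappa^\star\asymp\kappa_{\epsilon,\delta}$. Proofs are in the appendices, and constants are not optimized.

### 4.1 Cost of Retraining

The baseline is classical.

**Lemma 4.1.** Under Assumption 2, $\mathcal E^S_T\asymp e_0/(T+1)$ for every $\beta\in[\mu,\infty]$.

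### 4.2 Cost of Unlearning

**Theorem 1** (minimax risk). Under Assumption 2, for all $d\ge1$, $r_f\in(0,1)$, $\beta\in[\mu,\infty]$, $\epsilon\le d$ and $T\ge0$,

$$
\mathcal E^U_T\asymp e_0\min\left\{\frac1{T+1},\ \frac{\Delta}{\sqrt{T+1}},\ \frac\beta\mu\Delta^2\right\}.
$$

The three terms are attained by retraining, by Algorithm 1, and by adding noise without fine-tuning. Algorithm 1 is the "noise and fine-tune" method of Van Waerebeke et al. (2025), which adapts Neel et al. (2021), run with the noise of Lemma A.1.

> **Algorithm 1.** Input: $T$, $\theta^*$, a noise vector $Z$, and $\varrho$ with $\varrho^2\ge\mathbb E\|2r_f(L/\mu)Z\|^2$.
>
> 1. Set $x_0=\Pi\big(\theta^*+2r_f(L/\mu)Z\big)$.
> 2. For $t=1,\dots,T$, set $x_t=\Pi\big(x_{t-1}-\frac{\varrho}{L\sqrt{T+1}}\nabla\ell(x_{t-1},\xi_t)\big)$.
> 3. Return the average of $x_0,\dots,x_T$.

The main work is the lower bound. Quadratic losses with curvature $\mu$, on which Eq. (1) rests, cannot give more than $e_0\Delta^2$. Our hard losses have two kinds of coordinates. On *soft* coordinates the loss is quadratic, and the forget data can move $\theta^*$. On *stiff* coordinates the loss has an additional smoothed kink at the optimum, so that errors are penalized linearly.

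Take $L=\mu=1$ and $\Delta^2T\lesssim1$. A packing argument on blocks of about $\min\{d,\Lambda\}$ coordinates forces errors of order $\Delta/\sqrt d$ on a constant fraction of the soft coordinates. A kink of slope $1/\sqrt{dT}$ in a given coordinate cannot be reliably detected from $T$ gradients, so the same errors occur on stiff coordinates. Each costs $\Delta/(d\sqrt T)$, for a total of order $\Delta/\sqrt T$.

### 4.3 Trivial, Inefficient and Efficient Regimes

**Corollary 1** (phase diagram). In the setting of Theorem 1, let $e_1=e_0\min\{1,\Delta,\frac\beta\mu\Delta^2\}$. There are universal constants $c,C>0$ such that $T^U_e=0$ for $e\ge Ce_1$, while for $0<e\le ce_1$,

$$
\frac{T^U_e}{T^S_e}\asymp\min\left\{1,\ r_f^2\,d\,(\kappa^\star)^2\,\frac{e_0}{e}\right\}.
$$

For usual budgets, the factor $d$ in Eq. (1) is therefore necessary. So is the $1/e^2$ growth of the unlearning time in the efficient regime.

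### 4.4 Higher-Order Methods and Finite Datasets

Let $\widetilde{\mathcal E}^U_T\le\mathcal E^U_T$ be the minimax risk of whole-sample unlearning algorithms.

**Theorem 2.** Let $\beta=\infty$ and $\epsilon\le d$. Suppose that one of the following holds:

- **(a)** Assumption 2.
- **(b)** $\mathcal D_r$ is uniform on $n$ points to which $\mathcal D_f$ gives no mass, $r_f\ge1/(n+1)$, and $T+1\le cn$ for a small universal constant $c>0$.

Then

$$
\widetilde{\mathcal E}^U_T\gtrsim e_0\min\left\{\frac1{T+1},\ \Delta^2+\frac{\Delta\sqrt{\min\{d,T+1\}}}{T+1}\right\}.
$$

The upper bound of Theorem 1 holds for all distributions. Theorem 2 matches it whenever $T+1\le d$ or $T+1\ge\Delta^{-2}$. If $r_fd\kappa^\star\ge1$, one of these two conditions always holds. Higher-order information and sample reuse then gain at most a constant factor.

### 4.5 Very Large Budgets

For $\epsilon>d$, the noise radius decays exponentially. Here our bounds match only up to the constant in the exponent.

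**Theorem 3.** Let $\Phi_T(x)=\min\{\frac1{T+1},\,r_f^2+\frac{x}{\sqrt{T+1}},\,r_f^2+\frac\beta\mu x^2\}$. Under Assumption 2, if $\epsilon>d$, then

$$
e_0\,\Phi_T\big(r_f\mathrm e^{-9\epsilon/d}\big)\lesssim\mathcal E^U_T\lesssim e_0\,\Phi_T\big(r_f\mathrm e^{-\epsilon/(d+2)}\big).
$$

### 4.6 Discussion

Van Waerebeke et al. (2025) estimate that about $\sqrt{n/d}$ of $n$ points can be removed cheaply when $e\asymp e_0/n$ and the budget is constant. Theorem 2(b) gives the converse. If between $\sqrt{n/d}/\kappa^\star$ and $n$ points are removed and $n$ are retained, then $\Delta^2\ge1/(4n)$. Reaching a small constant times $e_0/n$ then takes $\Omega(n)$ retain samples, however they are processed.

Their experiments also show a trivial-regime boundary that is linear for a non-smooth loss and has a square-root shape for a smooth one. Corollary 1 gives both shapes in the worst case: the boundary is $e\propto\kappa^\star$ for $\mu/\beta\le\Delta\le1$, and $e\propto(\kappa^\star)^2$ for $\Delta\le\mu/\beta$. Smoothness does not move the boundary of the inefficient regime.

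## 5 Conclusion

For $\epsilon\le d$ and $\delta\le1/2$, the complexity of first-order unlearning without forget data is now known up to universal constants. The best of retraining, adding noise, and adding noise before fine-tuning is minimax optimal. We have not determined the whole-sample rate for $d<T+1<\Delta^{-2}$, the finite-data rate beyond $cn$ samples, or the exact exponent for $\epsilon>d$.

## A Upper Bounds

**Conventions for all appendices.** Replacing $\ell(\theta,\xi)$ by $\frac{\mu}{L^2}\ell(\frac L\mu\theta,\xi)$, we take $L=\mu=1$. Then $\mathbb B$ has radius $1/2$, and $\beta$ stands for $\beta/\mu$. Write

$$
r=r_f,\qquad \bar\epsilon=\epsilon+\delta,\qquad K=\min\{d,\Lambda\}\ge1,\qquad\text{so that}\quad\Delta=r\sqrt{dK}/\bar\epsilon .
$$

For $\delta>0$, let $\lambda=\ln(1+\epsilon/\delta)$, so that $\delta=\bar\epsilon\,\mathrm e^{-\lambda}$. If $\epsilon\le d$, both $d$ and $K$ are at least $\max\{1,\epsilon\}\ge\frac23\bar\epsilon$. Hence

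$$
\Delta\ge2r/3\qquad\text{when }\epsilon\le d. \tag{3}
$$

A law $P$ is *$\eta$-close* to $Q$ if $P\ll Q$ and $\mathbb E_Q[(dP/dQ)^{1+\tau}]\le\exp(\tau(1+\tau)\eta^2/2)$ for all $\tau>0$. This is the condition behind concentrated DP (Bun and Steinke, 2016). By Jensen's inequality, it is preserved when the same randomized map is applied to both laws.

**Lemma A.1.** There is a random vector $Z\in\mathbb R^d$ such that $\mathbb P[Z+v\in A]\le\mathrm e^\epsilon\,\mathbb P[Z\in A]+\delta$ for all $A$ and all $\|v\|\le1$, and $\mathbb E\|Z\|^2\le18dK/\bar\epsilon^2$. If $\epsilon>d$, there is also one with $\mathbb E\|Z\|^2\le40\,\mathrm e^{-2\epsilon/(d+2)}$.

*Proof.* Suppose first that $\Lambda\le d$ or $\epsilon\le\delta$. Then $\delta>0$ and $\Lambda\le3K$. Take $Z\sim\mathcal N(0,\eta^{-2}I_d)$ with $\eta^2=\bar\epsilon^2/(6\Lambda)$. It has the required second moment, and the law of $Z+v$ is $\eta$-close to that of $Z$. For $\tau=2(1+\lambda)/\bar\epsilon$,

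$$
\tau\epsilon=2(1+\lambda)(1-\mathrm e^{-\lambda})\ge2\lambda,\qquad
\frac{\tau(1+\tau)\eta^2}2=\frac{(1+\lambda)(\bar\epsilon+2+2\lambda)}{6\Lambda}\le\frac{1+\lambda}2 .
$$

Lemma C.2 with $\nu=\epsilon$ gives an additive term of at most $\frac{\bar\epsilon}2\mathrm e^{1/2-3\lambda/2}\le\delta$.

Otherwise $K=d$ and $\epsilon>\delta$. Give $Z$ a density proportional to $\mathrm e^{-\epsilon\|z\|}$. A shift by $v$ changes it by a factor of at most $\mathrm e^\epsilon$. The norm has a Gamma law, and $\mathbb E\|Z\|^2=d(d+1)/\epsilon^2\le8d^2/\bar\epsilon^2$.

For $\epsilon>d$, we concentrate mass on a small core, as Regehr et al. (2026) do. Let $Z_0$ have density $f\propto\mathrm e^{-d\|z\|}$, so that $\mathbb E\|Z_0\|^2\le2$. Put $\gamma=6\mathrm e^{-\epsilon/(d+2)}$. If $\gamma>2$, take $Z=Z_0$. Otherwise, multiply $f$ by $\mathrm e^{\epsilon-d}$ on $\{\|z\|\le\gamma\}$ and normalize. A shift by $v$ changes the new density by a factor of at most $\mathrm e^d\mathrm e^{\epsilon-d}=\mathrm e^\epsilon$. Since $f$ is radially decreasing, scaling and Markov's inequality give

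$$
\mathbb P[\|Z_0\|\le\gamma]\ge(\gamma/2)^d\,\mathbb P[\|Z_0\|\le2]\ge(\gamma/2)^d/2 .
$$

The normalizing constant is thus at least $\mathrm e^{\epsilon-d}(\gamma/2)^d/2$, and

$$
\mathbb E\|Z\|^2\le\gamma^2+4(2\mathrm e/\gamma)^d\mathrm e^{-\epsilon}\le40\,\mathrm e^{-2\epsilon/(d+2)}.\qquad\square
$$

*Proof of the upper bounds in Lemma 4.1 and Theorems 1 and 3.* We bound the risk of three methods.

**Retraining.** For a $1$-strongly convex objective with stochastic gradients of norm at most $1$, projected SGD with steps $2/(t+1)$ and weighted averaging has excess risk at most $2/(T+2)$ after $T$ gradients (Bubeck, 2015, Theorem 6.2). It ignores $\theta^*$, so it satisfies Definition 1.

**Noise and fine-tuning.** By Lemmas C.1 and A.1, the vector $\theta^*+2rZ$ satisfies the inequality of Definition 1. The rest of Algorithm 1 is a randomized map that does not depend on $\mathcal D_f$, so the output satisfies it too.

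Let $\gamma=\varrho/\sqrt{T+1}$, and define one extra iterate $x_{T+1}$ for the analysis only. Convexity and nonexpansiveness of $\Pi$ give

$$
\mathbb E\|x_{t+1}-\theta^*\|^2\le\mathbb E\|x_t-\theta^*\|^2-2\gamma\,\mathbb E[\mathcal L_r(x_t)-\mathcal L_r(\theta^*)]+\gamma^2 .
$$

Sum over $t=0,\dots,T$ and use $\mathbb E\|x_0-\theta^*\|^2\le\varrho^2$. By Jensen's inequality and Lemma C.1, the excess risk is at most $2r^2+\varrho/\sqrt{T+1}$.

**Noise alone.** By smoothness and Lemma C.1, the excess risk of $x_0$ is at most $2r^2+2r\varrho+\beta\varrho^2/2\le4r^2+\beta\varrho^2$.

For Theorem 3, take $\varrho^2=160r^2\mathrm e^{-2\epsilon/(d+2)}$. For Theorem 1, take $\varrho^2=72\Delta^2$. If $\Delta^2\ge1/(T+1)$, the minimum in Theorem 1 is $1/(T+1)$, which retraining attains. Otherwise Eq. (3) gives $r^2\lesssim\Delta^2\le\min\{\Delta/\sqrt{T+1},\beta\Delta^2\}$, so the terms in $r^2$ are absorbed. $\square$

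## B Lower Bounds

We first reduce the lower bounds to three properties of a family of losses. We then construct such a family for each oracle.

### B.1 A General Reduction

Fix an $(\epsilon,\delta)$-unlearning algorithm with horizon $T$, and a number $H\ge T+1$. We will take $H=T+1$ except for finite datasets. Define a block size $k$, a number of steps $J$, and a grid resolution $q$, together with three auxiliary quantities:

$$
k=\lceil K/2\rceil,\qquad J=\Big\lceil\frac K{9\bar\epsilon}\Big\rceil,\qquad q=\big\lceil\exp(11+8\max\{1,\epsilon/d\})\big\rceil,
$$

$$
b=J\bar\epsilon,\qquad w=\min\{\Delta,H^{-1/2}\},\qquad \sigma=\frac{w}{200q\sqrt d}.
$$

We have $k\le K$, $k\le\lceil d/2\rceil$ and $K/9\le b\le K/9+\bar\epsilon$. Since $\epsilon/K\le\max\{1,\epsilon/d\}$, it follows that $4b/k\le8b/K\le5+8\max\{1,\epsilon/d\}$. Thus $q\ge256\,\mathrm e^{4b/k}$, and

$$
\mathrm e^{2b}\,2^kq^{-k/2}\le8^{-k}\le1/8. \tag{4}
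$$

Let $G=\{0,2\sigma,\dots,2(q-1)\sigma\}^d$. Let $G'\supset G$ be the set of points of $[0,2q\sigma]^d$ whose coordinates are multiples of $2\sigma/J$. Every $m\in G'$ has $\|m\|\le1/100$.

Let $h$ be the Huber function with $h(0)=0$ and $h'(x)=\max\{-1,\min\{1,x/\sigma\}\}$. It satisfies $h(x)\ge\sigma/2$ for $|x|\ge\sigma$. Given a slope $a\ge0$, a center $m\in G'$ and a set $S\subset[d]$ of stiff coordinates, put

$$
F_{m,S}(\theta)=\tfrac12\|\theta-m\|^2+a\sum_{i\in S}h(\theta_i-m_i).
$$

Consider losses $\ell_{m,S}\in\mathcal F_\beta$, each possibly drawn at random before the run. Let $P^y_{m,S}$ be the law of the output when the algorithm starts at $y$ with loss $\ell_{m,S}$, averaged over that draw. The family is *hard with slope $a$* if:

- **(H1)** For every draw, $\mathcal L_r=F_{m,S}$ up to an additive constant.
- **(H2)** If $m$ and $m'$ agree on $S$, then $P^y_{m,S}$ is $11\sqrt{dH}\,\|m-m'\|$-close to $P^y_{m',S}$, for every $y$.
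- **(H3)** $d_{\rm TV}(P^m_{m,S},P^m_{m,S\cup\{i\}})\le1/32$ for all $m$, $S$ and $i\notin S$.

**Lemma B.1.** If $\mathcal D_r$ and $\mathcal D_f$ are mutually singular and there is a hard family with slope $a$, then the algorithm has worst-case excess risk at least $d\sigma(\sigma+a)/128$.

*Proof.* For $z\in\mathbb B$, the function $g_z(\theta)=\frac12\|\theta-z\|^2$ satisfies Assumption 1. Changing a loss on a $\mathcal D_r$-null set affects neither $\mathcal L_r$ nor $P^y_{m,S}$.

**Step 1: moving the starting point.** Let $m,m'\in G'$ agree on $S$, with $\|m-m'\|\le r/4$. Then $z=m+(m'-m)/r$ lies in $\mathbb B$. The function $(1-r)F_{m,S}+rg_m$ is minimized at $m$. The function $(1-r)F_{m,S}+rg_z$ is minimized at $m'$, because the Huber terms have zero derivative there and $(1-r)(m'-m)+r(m'-z)=0$.

Set the loss to $g_m$ and $g_z$ at two points that are not atoms of $\mathcal D_r$. Apply Definition 1 with the two corresponding Dirac masses as forget distributions, and average over the draw of the loss. For every event $A$,

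$$
P^m_{m,S}(A)\le\mathrm e^\epsilon P^{m'}_{m,S}(A)+\delta. \tag{5}
$$

**Step 2: erasing a block of soft coordinates.** Fix $S$, a set $I\subset[d]\setminus S$ of size $k$, and $m\in G$. Let

$$
A_m=\{\theta:\ |\theta_i-m_i|<\sigma\text{ for at least }k/2\text{ indices }i\in I\}.
$$

For $0\le j\le J$, obtain $m^j\in G'$ from $m$ by multiplying its coordinates in $I$ by $1-j/J$. Put $p_j=P^{m^j}_{m^j,S}(A_m)$. Consecutive points agree on $S$, and

$$
\|m^j-m^{j+1}\|\le\frac{2q\sigma\sqrt k}{J}\le\frac{w\sqrt K}{100J\sqrt d}.
$$

Since $w\le\Delta$, this is at most $rK/(100b)\le r/4$, so Eq. (5) applies. Since $w\le H^{-1/2}$, (H2) applies with $\eta=0.11\sqrt K/J$, and $J^2\eta^2\le b/6$.

Use Lemma C.2 with $\nu=\bar\epsilon$ and $\tau=8J$. Its exponent is at most $36J^2\eta^2-8b\le-2b$. Moving first the starting point and then the loss gives

$$
p_j\le\mathrm e^\epsilon P^{m^{j+1}}_{m^j,S}(A_m)+\delta
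\le\mathrm e^{2\bar\epsilon}p_{j+1}+\frac{\mathrm e^{\bar\epsilon-2b}}{8J}+\delta .
$$

Iterating over $j$ yields

$$
p_0\le\mathrm e^{2b}p_J+\tfrac18+\delta J\mathrm e^{2(J-1)\bar\epsilon}. \tag{6}
$$

We claim that the last term is at most $1/2$. This is clear if $\delta=0$ or $J=1$. Otherwise $9\bar\epsilon<K\le\Lambda=1+\epsilon+\lambda$, which gives $K\le\frac98(1+\lambda)$. Both $J\bar\epsilon$ and $2(J-1)\bar\epsilon$ are then at most $2K/9\le(1+\lambda)/4$. Using $\delta=\bar\epsilon\,\mathrm e^{-\lambda}$,

$$
\delta J\mathrm e^{2(J-1)\bar\epsilon}\le\frac{1+\lambda}4\exp\Big(\frac{1+\lambda}4-\lambda\Big)\le\frac13,
$$

since the middle expression is largest at $\lambda=1/3$.

**Step 3: errors on soft coordinates.** Draw $m$ uniformly from $G$, and define

$$
\pi_i(S)=\mathbb E_m\,P^m_{m,S}\big(|\theta_i-m_i|\ge\sigma\big).
$$

The point $m^J$ is independent of $(m_i)_{i\in I}$. For fixed $\theta$, at most one of the $q$ possible values of $m_i$ satisfies $|\theta_i-m_i|<\sigma$. A union bound over subsets of $I$ therefore gives $\mathbb E_m\,p_J\le2^kq^{-k/2}$.

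By Eqs. (4) and (6), $\mathbb E_m\,p_0\le\frac18+\frac18+\frac12=\frac34$. So with probability at least $1/4$, more than $k/2$ coordinates of $I$ have error at least $\sigma$. Hence $\sum_{i\in I}\pi_i(S)\ge k/8$.

If $|S|\le d/2$, the complement of $S$ has at least $\lceil d/2\rceil\ge k$ elements. Averaging over its subsets $I$ of size $k$ gives

$$
\sum_{i\notin S}\pi_i(S)\ge\frac{d-|S|}8\ge\frac d{16}. \tag{7}
$$

**Step 4: errors on stiff coordinates.** Draw $S$ uniformly among the subsets of $[d]$, so that $|S|\le d/2$ with probability at least $1/2$. For each $i$, the map $S\mapsto S\cup\{i\}$ is a bijection from sets without $i$ to sets with $i$. By (H3) and Eq. (7),

$$
\mathbb E_S\sum_{i\in S}\pi_i(S)=\mathbb E_S\sum_{i\notin S}\pi_i(S\cup\{i\})
\ge\mathbb E_S\sum_{i\notin S}\Big(\pi_i(S)-\frac1{32}\Big)\ge\frac d{32}-\frac d{64}=\frac d{64}.
$$

Finally, set $\ell_{m,S}$ equal to $g_m$ on a $\mathcal D_r$-null set that carries $\mathcal D_f$. This loss is admissible, with $\theta^*=\theta^*_r=m$, and the output has law $P^m_{m,S}$. Each $i\in S$ with $|\theta_i-m_i|\ge\sigma$ contributes at least $\sigma(\sigma+a)/2$ to the excess risk $F_{m,S}(\theta)$. The risk averaged over $m$, $S$ and the draw is thus at least $d\sigma(\sigma+a)/128$, and so is the worst case. $\square$

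### B.2 First-Order Algorithms

Take $H=T+1$, and consider the random function

$$
\theta\mapsto\tfrac12\|\theta\|^2-\frac{\langle X+Y,\theta\rangle}{8\sqrt d}+\sum_{i\in S}W_i\,h(\theta_i-m_i), \tag{8}
$$

where $X,Y,W$ are independent and:

- the $X_i\in\{-1,1\}$ are independent, with means $8\sqrt d\,m_i\in[0,1/2]$;
- the $Y_i$ are independent, with density $\varphi(y)=\cos^2(\pi y/2)$ on $[-1,1]$;
- $W$ has nonnegative entries, $\|W\|\le1/4$, $\mathbb EW_i=a$ for all $i$, and a law that does not depend on $(m,S)$.

Since $\mathcal D_r$ has no atoms, $(X,Y,W)$ can be realized as a measurable function of $\xi\sim\mathcal D_r$. This defines $\ell_{m,S}$. The loss is differentiable and $1$-strongly convex, and its gradient on $\mathbb B$ has norm at most $\frac12+\frac14+\frac14=1$. Taking expectations gives (H1).

If $m$ and $m'$ agree on $S$, then Eq. (8) is the same function of $(X,Y,W)$ for both. The output is therefore the same randomized function of the $Td$ sampled signs. Lemma C.3 gives closeness with parameter $\frac43\cdot8\sqrt{dT}\,\|m-m'\|$, which proves (H2). This argument also covers whole-sample algorithms. It remains to choose $W$ so that (H3) holds.

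*Proof of the lower bound in Theorem 1.* Take the deterministic weights

$$
W_i=a=\min\Big\{(\beta-1)\sigma,\ \frac1{500\sqrt{dH}}\Big\}.
$$

The gradient is then Lipschitz with constant $1+a/\sigma\le\beta$.

To prove (H3), fix $i\notin S$. Condition on the seed, on all signs, and on all coordinates of $Y^{(1)},\dots,Y^{(T)}$ other than the $i$-th. The output on $\ell_{m,S}$ is then a function $\Psi(Y_i^{(1)},\dots,Y_i^{(T)})$.

Making $i$ stiff only adds $ah'(x_{t,i}-m_i)$ to coordinate $i$ of the gradient at the $t$-th query $x_t$. By induction on $t$, the new output is $\Psi(V_1,\dots,V_T)$, where

$$
V_t=Y_i^{(t)}-8\sqrt d\,a\,h'(x_{t,i}-m_i)
$$

and $x_t$ is a function of $V_1,\dots,V_{t-1}$. Lemma C.4 bounds the total variation distance by $4\pi a\sqrt{dT}\le4\pi/500<1/32$. Averaging over the conditioning proves (H3).

Put $u=\sqrt d\,\sigma=w/(200q)$. For every budget, Lemma B.1 now gives

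$$
\mathcal E^U_T\ge\frac1{128}\min\Big\{\beta u^2,\ \frac{u}{500\sqrt{T+1}}\Big\}. \tag{9}
$$

If $\epsilon\le d$, then $q$ is a universal constant, so $u\asymp\min\{\Delta,(T+1)^{-1/2}\}$. When $\Delta^2\le1/(T+1)$, the right side of Eq. (9) is of order $\min\{\beta\Delta^2,\Delta/\sqrt{T+1}\}$. Otherwise it is of order $1/(T+1)$, because $\beta\ge1$. $\square$

The next lemma is the two-point argument of Van Waerebeke et al. (2025), without its privacy step.

**Lemma B.2.** Under Assumption 2, $\mathcal E^U_T\ge\frac1{512}\min\{r^2,\frac1{T+1}\}$ and $\mathcal E^S_T\ge\frac1{512(T+1)}$.

*Proof.* Let $\gamma=\frac12\min\{r,(T+1)^{-1/2}\}$. Use the retain loss $\frac12\|\theta\|^2-\frac12X\theta_1$, where $X$ is a sign with mean $0$ or $\gamma$. Let $m$ be the retain minimizer, and use the forget loss $g_z$ with $z=-(1-r)m/r\in\mathbb B$. Then $\theta^*=0$ in both cases.

The $\chi^2$ divergence of $T$ biased signs from $T$ fair signs is $(1+\gamma^2)^T-1\le1$, so the two output laws are within total variation $1/2$. The two minimizers are $\gamma/2$ apart. In one of the two cases, the output is therefore at distance at least $\gamma/4$ from the minimizer with probability at least $1/4$. This gives risk at least $\gamma^2/128$.

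For retraining, take $\gamma=\frac12(T+1)^{-1/2}$ and $z=m$. The starting point is again $0$ in both cases. $\square$

This also completes the proof of Lemma 4.1.

*Proof of the lower bound in Theorem 3.* If $r^2\ge1/(T+1)$, Lemma B.2 suffices. Otherwise it gives $\mathcal E_T^U\gtrsim r^2$. Since $\epsilon>d$, we have $K=d$ and $\Delta=rd/\bar\epsilon\le r$. Hence $w=\Delta\ge\frac23r\,\mathrm e^{-\epsilon/d}$. As $q\lesssim\mathrm e^{8\epsilon/d}$, we get $u\gtrsim r\,\mathrm e^{-9\epsilon/d}$. Averaging Eq. (9) with the bound of order $r^2$ finishes the proof. $\square$

*Proof of Corollary 1.* Let $c_1\le1\le C_1$ be lower and upper constants valid in both Theorem 1 and Lemma 4.1. Taking $T=0$ proves the first claim with $C=C_1$.

Now let $e\le c_1e_1/2$ and $x=e/e_0$. Since $x<c_1\beta\Delta^2$, the inequality $\mathcal E^U_T\le e$ forces

$$
T+1\ge\min\{c_1/x,\ c_1^2\Delta^2/x^2\}\ge2,
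$$

so $T$ is at least half of this minimum. Conversely, $T=\lfloor\min\{C_1/x,C_1^2\Delta^2/x^2\}\rfloor$ achieves $\mathcal E_T^U\le e$. Thus $T^U_e\asymp\min\{1/x,\Delta^2/x^2\}$. The same argument with Lemma 4.1 gives $T^S_e\asymp1/x$. $\square$

### B.3 Whole-Sample Algorithms and Finite Datasets

A whole-sample algorithm would see a deterministic kink immediately. We therefore make each kink rare and steep.

*Proof of Theorem 2(a).* Let $H=T+1$ and $N=32(T+1)$. For each residue $j$ modulo $N$, define $W^j\in\mathbb R^d$ by

$$
W^j_i=\frac{\mathbf 1\{i\equiv j \bmod N\}}{4\sqrt{\lceil d/N\rceil}}.
$$

In Eq. (8), let $W=W^j$ for a uniform $j$. Then $\|W\|\le1/4$, and

$$
\sqrt d\,a=\frac{\sqrt d}{4N\sqrt{\lceil d/N\rceil}}\asymp\frac{\sqrt{\min\{d,T+1\}}}{T+1}. \tag{10}
$$

Properties (H1) and (H2) were proved above. For (H3), couple the runs on $S$ and $S\cup\{i\}$ through the same seed and the same variables $(X,Y,W)$. They see identical functions unless some sample has $W_i\ne0$, which has probability at most $T/N\le1/32$.

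Lemma B.1 gives risk at least $u(u+\sqrt d\,a)/128$, with $u=\sqrt d\,\sigma\asymp\min\{\Delta,(T+1)^{-1/2}\}$. If $\Delta^2\ge1/(T+1)$, the term $u^2$ proves the claim. Otherwise $u\asymp\Delta$, and the claim follows from Eq. (10). $\square$

*Proof of Theorem 2(b).* Here $q=\lceil\mathrm e^{19}\rceil$. Set $C_0=(150q)^2$, $c=1/C_0$ and $H=C_0(T+1)\le n$. The retain mean must now equal $m$ exactly, so we first fit the grid $G'$ to sums of signs.

**Fitting the grid.** Raising $\epsilon$ only weakens Definition 1, and $\Delta$ is continuous in $\epsilon$. If $\Delta>H^{-1/2}$, raise $\epsilon$ until $\Delta=H^{-1/2}$ or $\epsilon=d$. This leaves $w$ and $q$ unchanged. Since $\epsilon=d$ implies $J=1$, we may assume that $J=1$ or $w=\Delta$.

If $J=1$, Eq. (3) gives $w\ge\min\{2r/3,n^{-1/2}\}$. If $J\ge2$, then $J\le2K/(9\bar\epsilon)$, so $w/J\ge\frac92r\sqrt{d/K}\ge r$. As $r\ge1/(2n)$, both cases give $w/J\ge1/(3n)$. Therefore

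$$
x:=\frac{8n\sqrt d\,\sigma}J\ge\frac1{75q},\qquad \alpha:=\frac{x}{\lceil x\rceil}\in\Big[\frac1{75q},1\Big].
$$

For $m\in G'$, put $\Sigma_i(m)=8n\sqrt d\,m_i/\alpha$. If $m_i=2\sigma l/J$, then $\Sigma_i(m)=2l\lceil x\rceil$ is an even integer. Moreover, $0\le\Sigma_i(m)\le6qwn\le n/25$.

**The random loss.** Let $n'=2\lfloor n/2\rfloor$. Draw an $n'\times d$ sign matrix with independent columns, column $i$ being uniform among sign vectors with sum $\Sigma_i(m)$. Append a zero row if $n$ is odd. Give each data point the loss of Eq. (8), with $Y=0$ and with $X$ equal to $\alpha$ times its row.

For each residue $j$, assign the weight $W^j$ from part (a) to $\lfloor n/N\rfloor$ fixed points. The remaining points get $W=0$. Outside the dataset, use the loss $g_0$.

This loss lies in $\mathcal F_\infty$ and satisfies (H1). Since $N\le n$, the probability that a sample has $W_i\neq0$ is the same for all $i$ and lies in $[1/(2N),1/N]$. So the slope is at least half of that in Eq. (10). The coupling of part (a), using the same matrix and the same sampled indices, proves (H3).

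**Property (H2).** Condition on the sampled indices, which are independent of the matrix. Reveal the entries of the at most $T$ distinct nonzero sampled rows one at a time. Suppose that $l\le T$ entries of column $i$ have been revealed, with sum $v$. The next one has conditional mean

$$
\frac{\Sigma_i(m)-v}{n'-l}.
$$

Since $|v|\le T\le n/32$ and $n'-l\ge n/2$, this mean lies in $[-1/2,1/2]$. Replacing $m$ by $m'$ changes it by at most

$$
16\sqrt d\,|m_i-m_i'|/\alpha\le8\sqrt{dC_0}\,|m_i-m'_i|.
$$

Lemma C.3 gives closeness with parameter $\frac{32}3\sqrt{dC_0T}\,\|m-m'\|\le11\sqrt{dH}\,\|m-m'\|$. This holds for every index sequence, hence for the joint law of indices and sampled rows. When $m$ and $m'$ agree on $S$, the output is the same randomized function of these variables, which proves (H2).

Since $H\asymp T+1$, Lemma B.1 concludes the proof as in part (a). $\square$

## C Useful Lemmas

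**Lemma C.1.** Let $\theta^*$ and $\theta'$ be the minimizers for two forget distributions, with the same $\ell$ and $\mathcal D_r$. Then $\|\theta^*-\theta'\|\le2r$ and $\mathcal L_r(\theta^*)-\mathcal L^*_r\le2r^2$. For admissible losses, also $\|\nabla\mathcal L_r(\theta^*)\|\le2r$.

*Proof.* Strong convexity gives $\mathcal L(\theta)-\mathcal L(\theta^*)\ge\frac12\|\theta-\theta^*\|^2$ on $\mathbb B$, and likewise for the second objective $\mathcal L'$. The difference $\mathcal L-\mathcal L'$ is $2r$-Lipschitz. Adding the two inequalities gives $\|\theta^*-\theta'\|^2\le2r\|\theta^*-\theta'\|$.

Next, $\mathcal L_r=\mathcal L+r(\mathcal L_r-\mathcal L_f)$. With $v=\|\theta^*-\theta_r^*\|$, this gives $\mathcal L_r(\theta^*)-\mathcal L_r^*\le-v^2/2+2rv\le2r^2$. Differentiating the same identity at $\theta^*$ gives the last claim. $\square$

The next lemma is a simplified form of the conversion in Canonne et al. (2020).

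**Lemma C.2.** If $P$ is $\eta$-close to $Q$, then for all events $A$, all $\nu\ge0$ and all $\tau>0$,

$$
P(A)\le\mathrm e^\nu Q(A)+\frac1{1+\tau}\exp\Big(\frac{\tau(1+\tau)\eta^2}2-\tau\nu\Big).
$$

*Proof.* Bernoulli's inequality gives $y-1\le y^{1+\tau}/(1+\tau)$ for $y\ge0$. Take $y=\mathrm e^{-\nu}dP/dQ$, multiply by $\mathrm e^\nu$, and integrate over $A$ against $Q$. $\square$

**Lemma C.3.** Let $P$ and $Q$ be laws of a finite sequence of signs. Suppose that, given any history, the two conditional means of the $j$-th sign lie in $[-1/2,1/2]$ and differ by at most $\zeta_j$. Then $P$ is $\frac43\big(\sum_j\zeta_j^2\big)^{1/2}$-close to $Q$.

*Proof.* Consider one sign, with means $\gamma$ and $\gamma'$. The two values of its log-likelihood ratio differ by $2|\operatorname{artanh}\gamma-\operatorname{artanh}\gamma'|\le\frac83\zeta$.

Let $\psi(p)=\ln\mathbb E_Q[(dP/dQ)^p]$. Its second derivative is the variance of the log-likelihood ratio under a tilted law, so $\psi''\le\frac{16}9\zeta^2$. The function $\psi(p)-\frac89\zeta^2p(p-1)$ is therefore concave. It vanishes at $0$ and $1$, so it is nonpositive at $p=1+\tau$. This is the claim for one sign. For a sequence, apply it conditionally, from the last sign to the first. $\square$

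**Lemma C.4.** Let $Y_1,\dots,Y_T$ be independent with density $\varphi$, and let $V_t=Y_t+f_t(V_1,\dots,V_{t-1})$ for measurable functions with $|f_t|\le\zeta$. Then the laws of $(Y_t)_{t\le T}$ and $(V_t)_{t\le T}$ are within total variation $\frac\pi2\zeta\sqrt T$.

*Proof.* We may assume $T\ge1$ and $\pi^2\zeta^2\le8$, since otherwise the claim is trivial. The function $\sqrt\varphi$ is absolutely continuous on $\mathbb R$, with $\|(\sqrt\varphi)'\|_2^2=\pi^2/4$. For $|v|\le\zeta$,

$$
\int\sqrt{\varphi(y)\varphi(y-v)}\,dy=1-\tfrac12\big\|\sqrt\varphi-\sqrt\varphi(\cdot-v)\big\|_2^2\ge1-\frac{\pi^2\zeta^2}8 .
$$

Integrating from the last variable to the first shows that the Hellinger affinity $\rho$ of the two joint laws is at least $(1-\pi^2\zeta^2/8)^T\ge1-T\pi^2\zeta^2/8$. Finally,

$$
d_{\rm TV}\le\sqrt{1-\rho^2}\le\sqrt{2(1-\rho)}\le\tfrac\pi2\zeta\sqrt T.\qquad\square
$$
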